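# Which Preferences Admit Expedient and Monotone Learning Rules?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which preferences over lotteries admit a learning rule that improves on the decision maker's initial behaviour in every non-trivial environment. Preferences are assumed only to be complete, transitive and strictly increasing in stochastic dominance. Rules are continuous in payoffs and may use any fixed number of periods. For absolute expediency the classification is complete at every interior initial behaviour except a fair coin over two strategies. One period forces expected utility, and two or three force Chew's weighted utility. Longer horizons add exactly one further family, described by plane algebraic curves of odd degree. A monotone rule which responds to first order exists if and only if the preference is represented by a ratio of polynomials. Without the first-order condition, utility on each polytope of lotteries must still solve a polynomial equation whose coefficients have at most two degrees of freedom.

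## 1 Introduction

People who choose repeatedly among risky alternatives seldom know the probabilities involved. Whatever their attitude to risk, they can act on it only through the payoffs which they happen to receive. One may therefore ask of any theory of choice under risk whether a person who subscribes to it can be sure to do better, by its own standard, through trial and error.

Börgers, Morales and Sarin (2001), henceforth BMS, made this question precise for a decision maker who cares about expected payoff. They call a rule *absolutely expedient* if it raises expected payoff from one period to the next whenever the strategies are not all equally good. They call it *monotone* if it raises, on average, the probability of the best strategies. They show that such rules are affine in payoffs and related to the replicator dynamics, and they trace the affine form to the linearity of the objective.

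This leaves open how far their approach reaches. Expected utility might be merely a convenient special case, and a learner with more memory and more time might be able to pursue any reasonable objective. Or the demand for improvement might itself dictate the theory of choice.

We show that the second possibility is close to the truth. We start from any complete and transitive preference which strictly respects stochastic dominance, and assume neither continuity nor independence. The decision maker may experiment for $k$ periods in any way that is continuous in payoffs. Only his behaviour in period $k+1$ has to be better than his initial behaviour.

Theorem 1 lists all preferences which admit an absolutely expedient rule, provided that the initial behaviour is interior and is not a fair coin over two strategies. With one period they are the expected utility preferences. With two or three they are the weighted utility preferences of Chew (1983). From four periods on, a further family appears. An example ranks lotteries by the real root $t$ of $t^3+at=b$, where $a$ and $b$ are two expectations. Nothing else ever appears: however long the horizon, the preference satisfies betweenness and depends on at most three expectations.

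Theorem 2 concerns monotonicity, which turns out to be much more permissive. A monotone rule which reacts to first order to small differences between strategies exists exactly when utility is a ratio of polynomials. For all other monotone rules we prove a necessary condition, using the Sylvester–Gallai theorem. It follows that mean–variance preferences admit a monotone rule and disappointment averse preferences do not. Smooth probability weighting admits a first-order monotone rule only if the weighting function is a polynomial.

Sections 2 and 3 set out the model and the properties, and Section 4 gives an example. Section 5 reduces the problem to one about polynomials. Sections 6 and 7 contain the two theorems, and Section 8 studies a weaker requirement. Earlier work is discussed in Section 9, and Section 10 concludes.

## 2 A Model of Learning Over Several Periods

Let $\Delta$ be the set of Borel probability measures on $[0,1]$, with the weak topology. Its elements are *lotteries*, and $\delta_x$ is the lottery which pays $x$ for sure. A *polytope* is the convex hull of finitely many lotteries.

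The strategy set is $S=\{s_1,\dots,s_n\}$, with $n\ge2$. An *environment* $E=(\mu_1,\dots,\mu_n)$ attaches a lottery to each strategy. Payoffs are drawn independently across periods, and the decision maker sees only his own strategy and payoff. For $\tau\in\Delta(S)$ we write $\mu_\tau=\sum_i\tau_i\mu_i$. Behaviour in period 1 is an exogenous $\sigma\in\Delta(S)$.

**Assumption 1.** *All $\sigma_i$ are positive.*

We number the strategies so that $\alpha=\sigma_1$ is the smallest of these probabilities. Thus $\alpha<\frac12$ unless $\sigma=(\frac12,\frac12)$.

**Definition 1.** *A learning rule with horizon $k$ consists of maps $L_t:(S\times[0,1])^t\to\Delta(S)$, $t=1,\dots,k$. The map $L_t$ gives behaviour in period $t+1$ as a function of the history.*

**Assumption 2.** *Each $L_t$ is continuous in the payoffs.*

For $k=1$ this is the model of BMS. We replace their objective by a general one.

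**Assumption 3.** *The preference $\succeq$ on $\Delta$ is complete and transitive. If $\mu\neq\nu$ and $\mu$ first-order stochastically dominates $\nu$, then $\mu\succ\nu$.*

These assumptions are maintained throughout. Let $\sigma_i+f_i(E)$ be the probability that $s_i$ is played in period $k+1$. The payoff then has distribution $\mu_\sigma$ in period 1 and $\mu_{\sigma+f}$ in period $k+1$.

A *polynomial of degree at most $k$* in one or more lotteries is a finite sum of terms
$$\int q(x_1,\dots,x_k)\,d\mu_{i_1}(x_1)\cdots d\mu_{i_k}(x_k)$$
with $q$ continuous. It is weakly continuous, and on any polytope it is an ordinary polynomial of degree at most $k$.

**Lemma 1.** *For a rule with horizon $k$, the $f_i$ are polynomials of degree at most $k$ which sum to zero. Conversely, if $h_1,\dots,h_n$ are such polynomials, then for all small $\varepsilon>0$ some rule with horizon $k$ has $f=\varepsilon h$.*

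**Proof:** To calculate $f_i$, sum over the sequences $I=(i_1,\dots,i_k)$ of strategies, and integrate the product of the choice probabilities against $\mu_I=\mu_{i_1}\otimes\dots\otimes\mu_{i_k}$.

For the converse write $h_i=\sum_I\int q_{iI}\,d\mu_I$. After subtracting from each kernel its average over $i$, we may assume $\sum_iq_{iI}=0$. Play $\sigma$ for $k$ periods. After strategies $I$ and payoffs $x$, play $s_i$ with probability $\sigma_i+\varepsilon q_{iI}(x)/(\sigma_{i_1}\cdots\sigma_{i_k})$. Q.E.D.

## 3 Absolute Expediency and Monotonicity

Let $S^*$ be the set of strategies whose lotteries are best in $E$, and let $f(S^*)=\sum_{s_i\in S^*}f_i$.

**Definition 2.** *A rule is absolutely expedient if $\mu_{\sigma+f}\succ\mu_\sigma$ whenever $S^*\ne S$.*

**Definition 3.** *A rule is monotone if $f(S^*)>0$ whenever $S^*\neq S$.*

With $k=1$ and the expected payoff as objective, these are the definitions of BMS.

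Environments with only two different lotteries will be important. Put
$$\phi(\mu,\nu)=f_1(\mu,\nu,\dots,\nu),\qquad \omega_\mu(v)=\frac{d}{dt}\phi(\mu+tv,\mu)\Big|_{t=0},$$
where $v$ is a signed measure of total mass zero.

**Definition 4.** *A rule is own-positive if $\omega_\mu(\delta_1-\delta_0)>0$ for some $\mu$. It is strictly own-positive if this holds for all $\mu$.*

An own-positive rule reacts to first order when $s_1$ becomes slightly better than the other strategies. In the setting of BMS this is automatic, by their Proposition 2. Over longer horizons it is not.

## 4 An Example

A preference is an *expected utility* preference if it is represented by $\int u\,d\mu$. It is a *weighted utility* preference if it is represented by $\int u\,d\mu\big/\int w\,d\mu$. Here $u$ and $w$ are continuous, and $w>0$.

**Example 1.** *Take a weighted utility preference, and play $\sigma$ twice. If $s_i$ pays $x$ in the first period and $s_j$ pays $y$ in the second, move probability $\varepsilon\,[u(x)w(y)-w(x)u(y)]$ from $s_j$ to $s_i$.*

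This is feasible for small $\varepsilon$. Let $c$ be the weighted utility of $\mu_\sigma$. Put $\pi_i=\int(u-cw)\,d\mu_i$ and $\kappa=2\varepsilon\int w\,d\mu_\sigma$. Then $\sum_i\sigma_i\pi_i=0$, and
$$f_i=\kappa\,\sigma_i\pi_i,\qquad \int(u-cw)\,d\mu_{\sigma+f}=\kappa\sum_i\sigma_i\pi_i^2 .$$

The first formula is the replicator equation, and the second is a variance. If $S^*\ne S$, then $\pi_i>0$ for the best strategies. So the rule is monotone and absolutely expedient. It is also own-positive, because $\phi(\mu,\nu)$ is a positive multiple of $\int u\,d\mu\int w\,d\nu-\int w\,d\mu\int u\,d\nu$.

## 5 Comparators

**Definition 5.** *A comparator is a polynomial $\Phi(\mu,\nu)$ which is positive if $\mu\succ\nu$, zero if $\mu\sim\nu$, and negative if $\nu\succ\mu$.*

**Lemma 2.** *Let $\Phi$ be a polynomial with $\Phi(\delta_1,\delta_0)>0>\Phi(\delta_0,\delta_1)$ which vanishes only at pairs of indifferent lotteries. Then $\Phi$ is a comparator. The same is true within any polytope containing $\delta_0$ and $\delta_1$.*

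**Proof:** Let $\mu\succeq\nu$. Put $\mu^t=(1-t)\mu+t\delta_1$ and $\nu^t=(1-t)\nu+t\delta_0$. Then $\mu^t\succ\nu^t$ for $0<t\le1$, so $\Phi(\mu^t,\nu^t)$ keeps the sign which it has at $t=1$. Hence $\Phi(\mu,\nu)\ge0$, strictly so if $\mu\succ\nu$. In the same way $\Phi(\nu,\mu)\le0$, strictly so if $\mu\succ\nu$. For indifferent lotteries both weak inequalities apply in both orders. Q.E.D.

**Proposition 1.** *(i) If a rule is absolutely expedient or monotone, then $\phi$ is a comparator.*

*(ii) A monotone rule with horizon $k$ exists if and only if there is a comparator of degree at most $k$.*

*(iii) An absolutely expedient rule with horizon 1 exists if and only if the preference is an expected utility preference. The same holds for monotone rules.*

**Proof:** (i) Either property implies that $\phi(\mu,\nu)\neq0$ when $\mu\not\sim\nu$, and that $\phi(\delta_1,\delta_0)>0>\phi(\delta_0,\delta_1)$. Apply Lemma 2.

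(ii) Necessity follows from (i). Given a comparator, replace it by $\Phi(\mu,\nu)-\Phi(\nu,\mu)$, so that it is antisymmetric. Then apply Lemma 1 to $h_i=\sum_j\sigma_i\sigma_j\Phi(\mu_i,\mu_j)$.

(iii) A comparator of degree one vanishes on the diagonal, so it equals $\int u\,d\mu-\int u\,d\nu$ for some $u$. Conversely, $h_i=\sigma_i\int u\,d(\mu_i-\mu_\sigma)$ gives a rule with both properties. Q.E.D.

Suppose that a comparator $\Phi$ exists, and put $r_c=c\delta_1+(1-c)\delta_0$. For each $\mu$, the function $c\mapsto\Phi(\mu,r_c)$ has exactly one zero in $[0,1]$. We call it $V(\mu)$. The function $V$ represents the preference, and it is continuous because its graph is closed. Continuity of the preference is thus a consequence of learning.

**Lemma 3.** *If $\Phi(\mu,\nu)=A(\mu)B(\nu)-B(\mu)A(\nu)$ is a comparator, then the preference is represented by $P/Q$, where $P$ and $Q$ are linear combinations of $A$ and $B$, and $Q>0$. The same is true within any polytope containing $\delta_0$ and $\delta_1$.*

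**Proof:** Put $P(\mu)=\Phi(\mu,\delta_0)$ and $Q(\mu)=\Phi(\mu,\delta_0)+\Phi(\delta_1,\mu)>0$. Expansion gives $P(\mu)Q(\nu)-Q(\mu)P(\nu)=\Phi(\delta_1,\delta_0)\Phi(\mu,\nu)$. Q.E.D.

## 6 Absolutely Expedient Rules

We write $\times$ for the cross product in $\mathbb R^3$.

**Theorem 1.** *Suppose $\sigma\neq(\frac12,\frac12)$. An absolutely expedient rule with some finite horizon exists if and only if there are continuous functions $w_1,w_2,w_3$ and a real homogeneous polynomial $F$ of odd degree such that*
$$\mu\succeq\nu\iff F\big(U(\mu)\times U(\nu)\big)\ge0,\qquad\text{where } U(\mu)=\Big(\int w_j\,d\mu\Big)_{j=1,2,3}. \tag{1}$$
*Moreover:*

*(i) Such a rule exists with horizon 2, or with horizon 3, if and only if the preference is a weighted utility preference.*

*(ii) An own-positive absolutely expedient rule, of any horizon, exists if and only if the preference is a weighted utility preference.*

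*(iii) Every even number $k\geq4$ is the shortest possible horizon for some preference.*

Weighted utility is the case in which $F$ is linear. The next example shows that all other odd degrees occur.

**Example 2.** *Let $d\ge3$ be odd. Put $a(\mu)=\int(1+x^2/2)\,d\mu$ and $b(\mu)=\int x\,d\mu$. Rank lotteries by the unique real root $t$ of $t^d+at=b$.*

The root lies in $[0,1)$. For such $t$ the function $x-t(1+x^2/2)$ is strictly increasing on $[0,1]$, so Assumption 3 holds. Let $a,b$ belong to $\mu$ and $a',b'$ to $\nu$, and put
$$\Phi(\mu,\nu)=(b-b')^d+(a-a')^{d-1}(a'b-ab').$$

If $a\ne a'$, this equals $(a-a')^d(z^d+az-b)$ at $z=(b-b')/(a-a')$. So if it vanishes, $z$ is the real root for both lotteries. If $a=a'$, it vanishes only when $b=b'$. By Lemma 2, $\Phi$ is a comparator. It has degree at most $d+1$, and it has the form (1) with $U=(b,a,1)$ and $F(z)=z_1^{d-1}z_3-z_2^d$.

The proof of the theorem uses two standard facts.

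**(A)** Sets defined by first-order formulas in polynomial inequalities are semialgebraic. The domain of a semialgebraic function of one variable splits into finitely many points and open intervals. On each interval the function is analytic, algebraic, and either constant or strictly monotone (Bochnak, Coste and Roy (1998)).

**(B)** Let $C$ be an irreducible complex curve of degree $d$ which spans $\mathbb P^r$, $r\ge2$. A general hyperplane meets $C$ in $d$ distinct points, any $r$ of which are linearly independent. This is the general position theorem (Arbarello et al. (1985, Section III.1)).

We say that *betweenness* holds if $V$ is constant or strictly monotone along every segment. For a finite set $Y$ of payoffs containing 0 and 1, we view $\Delta(Y)$ as the unit simplex in $\mathbb R^Y$. The following lemma is essentially due to Dekel (1986) and Chew (1989).

**Lemma 4.** *Suppose that a comparator exists and betweenness holds. For each $c\in(0,1)$ there is a continuous function $u_c$, with $u_c(0)=-c$ and $u_c(1)=1-c$, such that $\int u_c\,d\mu$ has the sign of $V(\mu)-c$.*

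**Proof:** If $V(\mu)\ge c$, let $\theta\in(0,1]$ be the unique solution of $V(\theta\mu+(1-\theta)\delta_0)=c$, and put $\ell(\mu)=c(1-\theta)/\theta$. If $V(\mu)\le c$, use $\delta_1$ in place of $\delta_0$, and put $\ell(\mu)=-(1-c)(1-\theta)/\theta$. Then $\ell$ is continuous and has the sign of $V-c$.

In $\Delta(Y)$, the sets $\{V>c\}$ and $\{V<c\}$ are convex, relatively open, non-empty and disjoint. So some affine function is positive on the first and negative on the second. It vanishes on $\{V=c\}$, which lies in the closure of both. Scaled to equal $-c$ at $\delta_0$, it coincides with $\ell$. Hence $\ell(\mu)=\int\ell(\delta_x)\,d\mu(x)$ for finitely supported $\mu$, and by continuity for all $\mu$. Q.E.D.

**Proof of Theorem 1:** *Sufficiency:* Let (1) hold, with $F$ of degree $d$. Then $\Phi(\mu,\nu)=F(U(\mu)\times U(\nu))$ is antisymmetric and is a comparator. Along a segment $\nu_s=(1-s)\nu_0+s\nu_1$ we have $\Phi(\nu_s,\nu_t)=(t-s)^d\Phi(\nu_0,\nu_1)$, so betweenness holds. Apply Lemma 1 to
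$$h_i=\sigma_i\Big(\Phi(\mu_i,\mu_\sigma)-\sum_j\sigma_j\Phi(\mu_j,\mu_\sigma)\Big).$$

Suppose $S^*\ne S$. Then $c=V(\mu_\sigma)$ lies in $(0,1)$. The numbers $\pi_i=\int u_c\,d\mu_i$ satisfy $\sum_i\sigma_i\pi_i=0$, are not all zero, and have the signs of $\Phi(\mu_i,\mu_\sigma)$. Therefore
$$\int u_c\,d\mu_{\sigma+\varepsilon h}=\varepsilon\sum_i\sigma_i\,\Phi(\mu_i,\mu_\sigma)\,\pi_i>0 .$$
The rule is absolutely expedient, and its horizon can be any number not less than the degree of $\Phi$.

*Necessity:* Take an absolutely expedient rule with horizon $k$. By Proposition 1, $\phi$ is a comparator.

*Step 1: Betweenness holds.*

Fix a segment $(\nu_s)$ on which $v(s)=V(\nu_s)$ is not constant. The polynomial $\phi(\nu_s,\nu_t)$ is then not identically zero, so $v$ is not constant on any interval. The graph of $v$ is semialgebraic, so by (A) $v$ is piecewise strictly monotone.

Suppose that $v$ has a turning point $r$. Choose $s$ and $t$ close to $r$, on opposite sides of it, with $v(s)=v(t)$. Since $\alpha\neq\frac12$, the numbers $\alpha s+(1-\alpha)t$ and $\alpha t+(1-\alpha)s$ cannot both equal $r$. Name $s$ and $t$ so that the first differs from $r$. Then $v$ is strictly monotone near $\alpha s+(1-\alpha)t$, and also near $s$.

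Consider the environment $(\nu_{s'},\nu_t,\dots,\nu_t)$ for $s'\ne s$ close to $s$. In it $S^*\ne S$. The rule moves the payoff distribution along the segment from the point $\alpha s'+(1-\alpha)t$, by the amount $\phi(\nu_{s'},\nu_t)(s'-t)$. This amount tends to zero as $s'\to s$, and it has opposite signs on the two sides of $s$. On one side the move therefore lowers $v$, which contradicts absolute expediency.

Lemma 4 now applies. In Steps 2 and 3 we fix $Y$ and regard each $u_c$ as a vector in $\mathbb R^Y$.

*Step 2: The $u_c$ determine a complex curve, all of whose points force indifference.*

The vector $u_c$ is determined by $u_c(1)=1-c$ and by its zero set $\{\mu\in\Delta(Y):\phi(\mu,r_c)=0\}$, which contains an interior lottery. So $c\mapsto u_c$ is semialgebraic, and it is analytic on some open interval $J$. Let $C_Y\subset\mathbb P(\mathbb C^Y)$ be the Zariski closure of $\{[u_c]:c\in J\}$. The points $[u_c]$ are distinct, so $C_Y$ is an irreducible curve. It is invariant under complex conjugation. Let $d$ be its degree.

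Make $\phi$ homogeneous in each of its two arguments, using the sum of the coordinates. We claim that for all $\mu,\nu\in\mathbb C^Y$,
$$z\in C_Y,\quad z\cdot\mu=z\cdot\nu=0\quad\Longrightarrow\quad\phi(\mu,\nu)=0. \tag{2}$$

Let first $z=u_c$. The lotteries in $z^\perp$ are mutually indifferent, and they generate a cone with non-empty interior in the real hyperplane $z^\perp$. So $\phi$ vanishes on $z^\perp\times z^\perp$ over $\mathbb R$, and hence over $\mathbb C$.

Now $z^\perp$ consists of the vectors $Az$ with $A$ skew-symmetric. The vanishing of $\phi$ on $z^\perp\times z^\perp$ is therefore a system of polynomial equations in $z$. It extends to the Zariski closure, which proves (2).

*Step 3: The degree $d$ is odd, $C_Y$ contains every $[u_c]$, and $C_Y$ lies in a plane.*

Let $\mu$ be interior to $\Delta(Y)$, let $c=V(\mu)$, and let $z\in C_Y\cap\mu^\perp$. The subspace $\{\nu\in\mathbb R^Y:z\cdot\nu=0\}$ contains $\mu$, so it is spanned by the lotteries in it. By (2) these are indifferent to $\mu$, so $u_c$ annihilates them. It follows that $u_c$ is a linear combination of $\operatorname{Re}z$ and $\operatorname{Im}z$. Hence:

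- the only possible real point of $C_Y\cap\mu^\perp$ is $[u_c]$;
- every non-real point $z$ of $C_Y\cap\mu^\perp$ is collinear with $\bar z$ and $[u_c]$.

The interior lotteries with $V(\mu)\in J$ form a non-empty open set. We can choose one for which $\mu^\perp$ is a general hyperplane. Its $d$ intersection points are $[u_c]$ and some conjugate pairs, so $d$ is odd. If $d=1$, then $C_Y$ is a line. If $d\ge3$, three of the intersection points are collinear, and (B), applied in the span of $C_Y$, shows that this span is a plane.

Because $d$ is odd, every real hyperplane contains a real point of $C_Y$. So $[u_{V(\mu)}]\in C_Y$ for every interior $\mu$. These lotteries attain all values of $V$ in $(0,1)$.

*Step 4: The representation.*

Let $W$ be the span of the functions $u_c$ on $[0,1]$. By Step 3 its restriction to any $Y$ has dimension at most three, so $\dim W$ is 2 or 3. Let $C$ be the Zariski closure of all the points $[u_c]$ in the complex projective space of $W$. When $Y$ is large enough for restriction to be injective on $W$, restriction identifies $C$ with $C_Y$.

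By Carathéodory's theorem, every lottery has the same integrals on $W$ as some finitely supported lottery. By Lemma 4 the two are indifferent. So (2) implies that any two lotteries annihilated by a common point of $C$ are indifferent. Let $U(\mu)$ be the vector of integrals of a basis of $W$.

Suppose $\dim W=2$. Then $C$ is the whole projective line, and $\det(U(\mu),U(\nu))$ vanishes only at indifferent pairs. By Lemma 2 it is a comparator, up to sign. By Lemma 3 the preference is a weighted utility preference.

Suppose $\dim W=3$. Then $C=\{F=0\}$ for a real form $F$ of odd degree $d\geq3$. If $F(U(\mu)\times U(\nu))=0$, some point of $C$ annihilates both lotteries. This point is the cross product if that is non-zero. Otherwise $U(\mu)$ and $U(\nu)$ are linearly dependent, and it suffices that every line meets $C$. By Lemma 2, $F$ or $-F$ satisfies (1).

*Step 5: If $d\ge3$, then the rule is not own-positive, and $k\geq d+1$.*

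Take $Y$ large and $\mu$ general, as in Step 3. Consider the polynomial $v\mapsto\phi(\mu+v,\mu)$ on vectors $v$ whose coordinates sum to zero. By (2) it vanishes on the $d$ distinct hyperplanes $\{z\cdot v=0\}$, where $z\in C_Y\cap\mu^\perp$. So it has no terms of degree less than $d$ in $v$. This holds for an open set of $\mu$, hence for all $\mu\in\Delta(Y)$. In particular $\omega_\mu(\delta_1-\delta_0)=0$ for all finitely supported $\mu$, and by continuity for all $\mu$.

If $k\le d$, then $\phi(\mu+v,\mu)$ must be a non-zero polynomial in $v$ alone. It vanishes on $\{u_c\cdot v=0\}$ for every $c$, but it has only finitely many linear factors. So infinitely many $u_c$ are proportional modulo constants, and the corresponding points lie on one line. This is impossible, because $C_Y$ is irreducible of degree at least three.

*Parts (i) to (iii):* By Steps 4 and 5, a rule which is own-positive or has $k\le3$ forces weighted utility. Example 1 gives the converse.

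In Example 2 the functions $u_c$ are multiples of $x-t(1+x^2/2)-t^d$. So $C$ is the irreducible curve $z_1^{d-1}z_3=z_2^d$, and at least $d+1$ periods are needed. By the sufficiency part, $d+1$ periods are enough. Q.E.D.

**Remark 1.** The restriction on $\sigma$ cannot be dropped. Consider the mean–variance utility $H(\mu)=\text{mean}-\frac14\text{variance}$, which satisfies Assumption 3. It is strictly convex between the indifferent lotteries $r_{1/2}$ and $\delta_{7/16}$, so betweenness fails. But along every segment $H$ is a convex quadratic whose slope at the midpoint is the difference of its end values. For $\sigma=(\frac12,\frac12)$, the choice $h_1=-h_2=H(\mu_1)-H(\mu_2)$ therefore gives an absolutely expedient rule.

## 7 Monotone Rules

By Proposition 1, every preference which admits an absolutely expedient rule also admits a monotone rule with the same horizon. For $\sigma\ne(\frac12,\frac12)$ the converse fails already at horizon 2, as the preference in Remark 1 shows. This section describes the larger class.

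On a polytope $\Pi$ of dimension $m$ we use affine coordinates $p\in\mathbb R^m$.

**Theorem 2.** *(i) An own-positive monotone rule with some finite horizon exists if and only if the preference is represented by $P/Q$, where $P$ and $Q$ are polynomials and $Q>0$.*

*(ii) Suppose that some monotone rule exists, and let $\Pi$ be a polytope containing $\delta_0$ and $\delta_1$. Then there is an irreducible polynomial $M(p,c)=\sum_{j=0}^DP_j(p)c^j$ such that, for every $p\in\Pi$, $V(p)$ is the only root of $M(p,\cdot)$ in $[0,1]$. Any three of the ratios $P_j/P_D$ are algebraically dependent.*

Part (ii) says that utility is algebraic over just two rational statistics of the lottery, however large the polytope is. Example 2 shows that two may be needed. There the slope of the indifference lines in the $(a,b)$-plane is the root $t$, which is not a rational function. So that preference has a monotone rule but is not represented by a ratio of polynomials.

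We use three more facts.

**(C)** A field between $\mathbb R$ and $\mathbb R(p_1,\dots,p_m)$ of transcendence degree one is generated by one element. This is the generalized Lüroth theorem (Schinzel (2000, Section 1.2)).

**(D)** Let $A,B$ be coprime complex polynomials in at least two variables, with $A/B$ not constant. If $A-tB$ is reducible for infinitely many $t$, then $A/B=\psi(g)$ for a rational function $g$ and a univariate rational function $\psi$ of degree at least two. This is the Bertini–Krull theorem (Bodin (2008)).

**(E)** If every line through two points of a finite subset of real projective space contains a third, then the set is collinear. This is the Sylvester–Gallai theorem.

Statement (E) is false over $\mathbb C$, but the following version is true.

**Lemma 5.** *Let $X$ be a finite subset of complex projective space such that every line through two of its points contains a third. Suppose that $x_1\in X$ is real, and that every line joining $x_1$ to another point of $X$ is invariant under conjugation. Then $X$ is collinear.*

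**Proof:** Choose real coordinates with $x_1=[0:\dots:0:1]$. The other points can be written as $[s:y]$, with $s$ a non-zero real vector and $y\in\mathbb C$. Scale them so that all the vectors $s$ lie in one real affine hyperplane which misses the origin.

Keep $x_1$ fixed and send $[s:y]$ to $[s:\operatorname{Re}(e^{i\theta}y)]$, choosing $\theta$ so that this map is injective on $X$. It preserves collinearity on lines through $x_1$. On any other line the vectors $s$ are distinct and real. So each point is an affine combination of two others with real coefficients, and collinearity is again preserved.

By (E) the image is collinear. It contains $x_1$, so all the vectors $s$ coincide. Q.E.D.

**Proof of Theorem 2:** For sufficiency in (i), use the comparator $P(\mu)Q(\nu)-Q(\mu)P(\nu)$ in Proposition 1(ii). The resulting rule is own-positive because $P/Q$ is strictly increasing along the lotteries $r_c$. From now on, fix a monotone rule with horizon $k$, and fix $\Pi$.

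*Step 1: The polynomial $M$.*

The zero set of $\phi(p,r_c)$ in $\Pi\times[0,1]$ is the graph of $V$. The sets $\{c<V(p)\}$ and $\{c>V(p)\}$ are connected. For the first, move $c$ to 0 and then $p$ to $\delta_1$; the second is analogous.

Each real irreducible factor of $\phi(p,r_c)$ has a constant non-zero sign on each of these sets. The product changes sign between them, so some factor $M$ does. Then $M$ vanishes exactly on the graph. It is irreducible over $\mathbb C$, since otherwise it would be a multiple of a squared modulus and could not change sign.

The function $V$ is not constant on any open set. So there is a ball $O$ in the interior of $\Pi$ on which $M(p,\cdot)$ has $D$ distinct roots, $V$ is analytic, and $dV\neq0$.

*Step 2: If the rule is own-positive, then $V$ has the same level sets on $O$ as a rational function.*

Take $\Pi$ of dimension at least two, containing a lottery at which the inequality in Definition 4 holds. Then $\omega$ is a non-zero polynomial one-form on $\Pi$. Shrink $O$ so that $\omega\ne0$ on it. Since $\phi$ vanishes on indifferent pairs, $dV\wedge\omega=0$ on $O$.

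Put $a_j=P_j/P_D$, and let $\xi$ be a rational vector field with $\omega(\xi)=0$. Then $\xi V=0$. Differentiating $\sum_ja_jV^j=0$ gives $\sum_{j<D}(\xi a_j)V^j=0$. Because $M$ is irreducible, $\xi a_j=0$ for all $j$. So the field
$$K=\{g\in\mathbb R(p):dg\wedge\omega=0\}$$
contains all the $a_j$, and these are not all constant. Any two elements of $K$ have proportional differentials, so $K$ has transcendence degree one. By (C), $K=\mathbb R(\rho)$, where $\rho=A/B$ in lowest terms. After shrinking $O$ again, $d\rho\neq0$ on $O$, and $\rho$ and $V$ have the same level sets there.

*Step 3: The function $\rho$ yields a representation on all of $\Pi$.*

Suppose $\rho=\psi(g)$ with $g\in\mathbb C(p)$. Then $dg\wedge\omega=0$. As $\omega$ is real, the real and imaginary parts of $g$ lie in $K$. So $g\in\mathbb C(\rho)$, and $\psi$ has degree one. By (D), $A-tB$ is irreducible for all but finitely many $t$.

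It follows that $R(p,p')=A(p)B(p')-B(p)A(p')$ is irreducible over $\mathbb C$. A factor depending only on $p'$ would divide both $A(p')$ and $B(p')$. Two factors which both depend on $p$ would make $A-\rho(p')B$ reducible for general $p'$.

The polynomial $\phi$ vanishes on $\{(p,p')\in O\times O:\rho(p)=\rho(p')\}$. This is a real hypersurface inside $\{R=0\}$, and so it is Zariski dense there. Hence $R$ divides $\phi$. Thus $A$ and $B$ have degree at most $k$, and $R$ vanishes in $\Pi\times\Pi$ only at indifferent pairs. By Lemmas 2 and 3, the preference is represented on $\Pi$ by a ratio of linear combinations of $A$ and $B$, with positive denominator.

The Appendix joins these representations into one on $\Delta$, which completes the proof of (i). In the remaining steps the rule need not be own-positive.

*Step 4: Every complex root of $M$ forces indifference.*

Remove from $\mathbb C^m$ a hypersurface outside which $M(p,\cdot)$ has $D$ distinct roots, all with non-zero differential in $p$. Shrink $O$ so that it avoids this hypersurface. Over the complement the roots form a covering space, which is connected because $M$ is irreducible.

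For a local branch $\gamma$ at a point $p$, consider the property that $\phi(p',p'')=0$ for all complex $p',p''$ near $p$ with $\gamma(p')=\gamma(p'')$. In a polydisc with $\gamma$ as one coordinate, these pairs form a connected complex manifold. By the identity theorem, the property is locally constant on the covering space. It holds for the branch $V$ over $O$, because it holds at real points. So it holds for every branch.

*Step 5: The differentials of the roots span at most two dimensions.*

Let $c_1=V,c_2,\dots,c_D$ be the roots over $O$. Complex conjugation permutes them. Choose $p\in O$ such that no minor of the matrix $(dc_j)$ vanishes at $p$ unless it vanishes identically. Put $x_j=[dc_j(p)]$ and $X=\{x_1,\dots,x_D\}$.

Near $p$, the real map $(\operatorname{Re}c_j,\operatorname{Im}c_j)$ has constant rank. By Step 4, $V$ is locally constant on its level sets. So $dV$ is a linear combination of $dc_j$ and $\overline{dc_j}$ at $p$. If $x_j\ne x_1$, it follows that $x_j$ is not real, and that the line through $x_1$ and $x_j$ is the line through $x_j$ and $\bar x_j$. This line is invariant under conjugation and contains a third point of $X$.

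Analytic continuation permutes the roots transitively and preserves the identical vanishing of minors. What we have shown about third points therefore holds for every point of $X$ in place of $x_1$. By Lemma 5, $X$ is collinear.

The ratios $P_j/P_D$ are symmetric functions of the roots. So any three of them have linearly dependent differentials, and hence are algebraically dependent. Q.E.D.

**Remark 2.** Theorem 2(ii) excludes models in which $V$ is given by different rational formulas on different open parts of a polytope. If $V$ is rational on an open set, then irreducibility forces $D=1$, and the same formula holds on a dense subset of $\Pi$. Gul's (1991) disappointment aversion, with a non-zero coefficient, has two such formulas already with three payoffs. It therefore admits neither a monotone nor an absolutely expedient rule, at any horizon.

Next consider *rank-dependent utility*, $\int_0^1\gamma\big(\mu((y,1])\big)\,du(y)$. We take $u$ to be continuous and strictly increasing. We take the weighting function $\gamma$ to be continuous on $[0,1]$, with a continuous positive derivative on $(0,1)$.

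**Corollary 1.** *Such a preference admits an own-positive monotone rule if and only if $\gamma$ is a polynomial.*

**Proof:** For $\gamma(G)=G^j$ the utility is, up to a constant, the expectation of $u$ at the least of $j$ independent draws. So a polynomial $\gamma$ gives a polynomial utility.

Conversely, let $P/Q$ represent the preference, with $P$ and $Q$ of degree at most $N$. Take $m+1\ge3$ payoffs with equally spaced utilities, and use the upper tail probabilities $G_1>\dots>G_m$ as coordinates. The preference is then represented by $\sum_j\gamma(G_j)$.

The coefficients $A_j$ of $Q\,dP-P\,dQ$ are polynomials of degree less than $2N$, and they satisfy $A_1\gamma'(G_j)=A_j\gamma'(G_1)$. They are not all zero, so none is. Varying $G_1$ alone, with $G_2$ arbitrarily small, shows that $\gamma'$ is a rational function on $(0,1)$. Let $q$ be its denominator in lowest terms. Then $q(G_2)\cdots q(G_m)$ divides $A_1$. For large $m$ this forces $q$ to be constant. Q.E.D.

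## 8 A Weaker Requirement

A decision maker who likes to randomize may find $\sigma$ optimal although the strategies are not all equally good. Definition 2 asks him to improve even then, so it is natural to consider a weaker demand.

**Definition 6.** *A rule is improving if $\mu_{\sigma+f}\succ\mu_\sigma$ whenever $\mu_\tau\succ\mu_\sigma$ for some $\tau\in\Delta(S)$.*

For expected utility this is absolute expediency again. In this section only, we restrict attention to smooth and pseudo-concave preferences, in the spirit of Machina (1982).

**Assumption 4.** *The preference has a representation $H$ and local utilities $u_\mu(x)$, jointly continuous in $(\mu,x)$, with $u_\mu(0)=0<u_\mu(1)$. For some constant $\Gamma$ and the total variation norm,*
$$\Big|H(\nu)-H(\mu)-\int u_\mu\,d(\nu-\mu)\Big|\le\Gamma\|\nu-\mu\|^2 .$$
*Moreover, $\nu\succ\mu$ implies $\int u_\mu\,d(\nu-\mu)>0$.*

**Proposition 2.** *Under Assumption 4, a strictly own-positive improving rule with horizon $k$ exists if and only if there are a positive function $\lambda$ and a continuous function $q$ such that*
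$$\lambda(\mu)\,u_\mu(x)=\int q(x,y_1,\dots,y_{k-1})\,d\mu(y_1)\cdots d\mu(y_{k-1}).$$

**Proof:** *Sufficiency:* Evaluation at $x=1$ shows that $\lambda$ is continuous, and so bounded. Put $\pi_i=\lambda(\mu_\sigma)\int u_{\mu_\sigma}d(\mu_i-\mu_\sigma)$ and $h_i=\sigma_i\pi_i$. These are polynomials of degree at most $k$ which sum to zero. Since $(\sum_i|h_i|)^2\le\sum_i\sigma_i\pi_i^2$,
$$H(\mu_{\sigma+\varepsilon h})-H(\mu_\sigma)\ge\varepsilon\Big(\frac1{\max\lambda}-\Gamma\varepsilon\Big)\sum_i\sigma_i\pi_i^2 .$$
If $\sigma$ is not optimal, the last sum is positive. So the rule is improving for small $\varepsilon$. It has $\omega_\mu(\delta_1-\delta_0)=\varepsilon\alpha(1-\alpha)\lambda(\mu)u_\mu(1)>0$.

*Necessity:* Let $\mu$ be interior to some $\Delta(Y)$. Let $v\in\mathbb R^Y$ have total mass zero, with $\int u_\mu\,dv>0$. Give $s_1$ the lottery $\mu+(1-\alpha)tv$ and all other strategies the lottery $\mu-\alpha tv$. The initial payoff distribution is $\mu$. The final one is $\mu+g(t)tv$, where $g(t)=\phi(\mu+(1-\alpha)tv,\mu-\alpha tv)$.

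For small $t\ne0$, $\sigma$ is not optimal, so Assumption 4 gives $g(t)t>0$. Hence $\phi$ vanishes on the diagonal, and $\omega_\mu(v)=g'(0)\ge0$. As this holds for all such $v$, the functional $\omega_\mu$ is a multiple of $v\mapsto\int u_\mu\,dv$ on the directions in $\Delta(Y)$. By continuity,
$$\omega_\mu(\delta_x-\delta_0)\,u_\mu(1)=\omega_\mu(\delta_1-\delta_0)\,u_\mu(x)$$
for all $\mu$ and $x$. Take $\lambda(\mu)=\omega_\mu(\delta_1-\delta_0)/u_\mu(1)$. By Lemma 1, $\omega_\mu(\delta_x-\delta_0)$ has the required form. Q.E.D.

**Example 3.** *Let $H(\mu)=\log\int(1+x)\,d\mu+\sqrt2\,\log\int(1+x^2)\,d\mu$.*

This concave utility satisfies Assumption 4. Multiplying its local utility by the two integrals shows that it has an improving rule with horizon 2. Its indifference curves are not algebraic, so it has no monotone rule at any horizon. Thus the three requirements, which under expected utility can all be met by one rule, select different classes of preferences.

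## 9 Related Literature

We begin with work on learning, and then turn to decision theory and statistics.

Absolute expediency was introduced by Lakshmivarahan and Thathachar (1973). Our model, and the method of perturbing an environment in which all strategies are equally good, are taken from BMS. Oyarzun (2014) completed their description of absolutely expedient rules for one period and the expected payoff. Oyarzun and Sarin (2012, 2013) study one-period rules which respond to mean and variance, or which favour safer strategies. These papers fix a criterion and describe the rules which meet it. We let both the criterion and the horizon vary, and describe the criteria which can be met. Easley and Rustichini (1999) obtain expected utility in the long run from axioms on how a learner updates. Their learner also observes foregone payoffs, and their axioms are not improvement conditions.

The closest earlier result in decision theory is that of Fishburn (1983), who shows that a transitive preference given by a skew-symmetric bilinear form is a weighted utility preference in the sense of Chew (1983). This is the bilinear case of Theorem 2, whereas we allow comparators of every degree. Chew (1989) and Dekel (1986) developed the betweenness class, in which the functions $u_c$ may span a space of infinite dimension. Theorem 1 identifies the part of that class which admits absolutely expedient learning. The exception in Remark 1 reflects the mixture symmetry of Chew, Epstein and Segal (1991).

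Lemma 1 is a version of the observation of Halmos (1946) that only polynomial functionals have unbiased estimators. Casalaina-Martin et al. (2017) use the same fact to show that identifiable properties of several observations have algebraic level sets. There the level is known to the scoring rule, while a learner must compare two unknown lotteries. Lumley and Gillen (2016) relate transitive two-sample tests to real-valued summaries of distributions, without determining the algebraic form of those summaries.

The search for a rational first integral in Section 7 follows the tradition of Darboux. Kelly (1986) proved that complex Sylvester–Gallai configurations are planar, which would give three statistics instead of two in Theorem 2(ii). The idea of passing to real parts on concurrent lines, used in Lemma 5, is close to that of Cohen (2022).

## 10 Conclusion

The demand that learning should improve behaviour in all environments restricts the objective as well as the rule. Outside the fair-coin case, absolute expediency over any finite horizon implies continuity and betweenness, and leaves only the preferences in (1). Among these, only weighted utility allows a first-order response, and only expected utility allows improvement after a single observation.

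Two problems remain. We have no converse to Theorem 2(ii). And for long horizons, an explicit list of the preferences in Proposition 2 would require an understanding of integrable polynomial one-forms of arbitrary degree.

## 11 Appendix: From Polytopes to All Lotteries

We complete the proof of Theorem 2(i). The degree of a pair of polynomials is the larger of their degrees. For every sufficiently large polytope $\Pi$, Step 3 gives a coprime pair $(P_\Pi,Q_\Pi)$ of degree $N(\Pi)\le k$, with $Q_\Pi>0$. Its ratio represents the preference on $\Pi$ and generates $K$.

*Uniqueness:* Let $(P',Q')$ be another pair with $Q'>0$ whose ratio represents the preference on $\Pi$. This ratio lies in $K$, so it equals $\psi(P_\Pi/Q_\Pi)$ for some non-constant rational $\psi$. In lowest terms it has degree $N(\Pi)\deg\psi$, because non-proportional linear combinations of two coprime forms are coprime. So $(P',Q')$ has degree at least $N(\Pi)$. Equality holds only if it is an invertible linear transform of $(P_\Pi,Q_\Pi)$.

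*Consistency:* It follows that $N(\Pi)$ is non-decreasing in $\Pi$. Choose $\Pi_0$ at which it attains its maximum $N$, and call its pair $(P_0,Q_0)$. For $\Pi\supset\Pi_0$, exactly one linear transform of $(P_\Pi,Q_\Pi)$ extends $(P_0,Q_0)$.

The value of this extension at $\mu$ is a positive multiple of its value at $r_{V(\mu)}$, because this property survives linear transforms. By uniqueness, the extensions to different polytopes agree. We obtain functions $P$ and $Q>0$ on $\Delta$ which are polynomials of degree at most $N$ on each polytope. They satisfy $P=\eta(V)Q$, where $\eta(c)=P_0(r_c)/Q_0(r_c)$ is continuous and strictly increasing.

*Continuity:* Let $\mu_l\to\mu_\infty$. Form mixtures of the vertices of $\Pi_0$ with $\mu_l$, and write $(P,Q)$ as a pair $(P^l,Q^l)$ of polynomials in the mixture weights. All these pairs agree on the face where $\mu_l$ has weight zero, and there the ratio has degree $N$ in lowest terms. So $(P^\infty,Q^\infty)$ is coprime and has degree $N$.

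Divide each $(P^l,Q^l)$ by its norm. Every subsequence has a further subsequence which converges to a non-zero pair $(P^*,Q^*)$ of degree at most $N$. Continuity of $V$ gives $P^*Q^\infty=Q^*P^\infty$. Hence $(P^*,Q^*)$ is a non-zero constant multiple of $(P^\infty,Q^\infty)$. Evaluation on the common face shows that the norms converge to the reciprocal of this constant. Therefore $(P^l,Q^l)\to(P^\infty,Q^\infty)$, and $P$ and $Q$ are weakly continuous.

*Kernels:* Define by polarization
$$q(x_1,\dots,x_N)=\frac1{N!}\sum_{\emptyset\ne I\subset\{1,\dots,N\}}(-1)^{N-|I|}\,|I|^N\,Q\Big(\frac1{|I|}\sum_{j\in I}\delta_{x_j}\Big).$$
This function is continuous. We have $Q(\mu)=\int q\,d\mu^{\otimes N}$ for finitely supported $\mu$, and so by continuity for all $\mu$. The same argument applies to $P$. Both are therefore polynomials in the sense of Section 2. Q.E.D.
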